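\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{problem}{\bf Problem}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bDelta}{\mathbf{\Delta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}

\title{Short Proofs of the Recovery Conditions for Blind Identification of Multiple Graph Filters}
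\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the question of when several graph filters fed by one unknown signal are determined by their outputs.
Zhu, Iglesias, Marques, and Segarra showed that the cross relations between the outputs determine the filters up to scale exactly when a certain block matrix has a one-dimensional null space.
We prove this theorem in a few lines, starting from the definitions.
If no excited frequency is a root of all the filters, the two solution spaces involved are isomorphic; otherwise, each contains two explicit independent vectors.
We also give short proofs of the accompanying results.
For known filter orders, these are the explicit conditions on the number of excited frequencies.
For unknown orders, they are the exact and robust sparse recovery guarantees, which we obtain without dual certificates and with a smaller error constant.
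\end{abstract}

\section{Introduction}\label{S:intro}

Many processes on networks, such as the exchange of opinions among peers, evolve through repeated local interactions.
When these interactions are linear, graph signal processing describes the process by a graph filter, i.e., a polynomial in a matrix that encodes the network~\cite{sandryhaila}.
The signal that started the process is often unobserved, so that learning the process becomes a \emph{blind} identification problem.

A single filter can be identified blindly when its inputs are sparse~\cite{segarra_blind,ye}.
Zhu, Iglesias, Marques, and Segarra~\cite{zhu} showed that sparsity can be dropped when \emph{several} filters share the input.
Their main identifiability result \cite[Thm.~3]{zhu} is a necessary and sufficient rank condition for known filter orders.
It is accompanied by explicit sufficient conditions and necessary conditions \cite[Thms.~1 and~2]{zhu}, and by guarantees for an $\ell_1$ program that handles unknown orders \cite[Thms.~4 and~5]{zhu}.

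This theory descends from the cross-relation method of Xu, Liu, Tong, and Kailath~\cite{xu} for time-domain channels, whose identifiability was studied further in~\cite{hua,carvalho}.
A simple proof of a related but different fact, linking coprime channels to the rank of a block Sylvester matrix, appears in~\cite{serpedin}.
The work closest to ours is \cite[App.~B]{zhu}, which is modeled on \cite[Thm.~3]{xu} and is the only earlier proof of the rank condition for graph filters that we know.
It treats the two implications separately.
One requires an argument by contradiction to show that two solutions are independent.
The other first excludes all common roots of the filters, then builds a pivoted annihilating matrix for each frequency, and finally computes the null space of their direct sum.

\emph{Contributions and paper organization:}
Our main contribution is a proof of the rank condition (Theorem~\ref{T:iff}) that obtains both implications at once and needs none of those constructions.
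It reads the cross relations as a statement of linear dependence and distinguishes two cases.
We also reprove the other theorems of~\cite{zhu}, crediting the standard ideas involved where they are used.
No proof relies on a cited result.
The statements are due to~\cite{zhu}, except for the improved constant in Theorem~\ref{T:noise}, and Theorems~\ref{T:suff}--\ref{T:noise} keep their original numbers.

Section~\ref{S:prelim} sets up the model.
Section~\ref{S:multi} contains the proofs for multiple processes, first with known and then with unknown orders.
Section~\ref{S:single} transfers them to a single process observed at several times, and Section~\ref{S:concl} concludes.

\emph{Notation:}
We write $(\mathbf{a};\bb)$ for the vertical concatenation of two vectors, $\mathbf{1}$ for the all-ones vector, and $\mathbf{e}_j$ for the $j$th column of the identity $\Id$.
A subscript $\cI$ selects entries of a vector or columns of a matrix, and is applied before transposition.
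The superscript $\dag$ marks the pseudo-inverse.
Matrix norms are the induced ones, so that $\|\mathbf{X}^\top\|_1=\|\mathbf{X}\|_\infty$.

\section{Preliminaries and Problem Formulation}\label{S:prelim}

\subsection{Graph Filters with a Common Input}

Let $\bS\in\mathbb{R}^{N\times N}$ be the shift operator of a possibly directed graph, and assume that $\bS=\V\,\mathrm{diag}(\lambda_1,\ldots,\lambda_N)\V^{-1}$.
The eigenvalues may be complex or repeated.
The frequency representation of a signal $\x\in\mathbb{R}^N$ is $\tilde{\x}:=\V^{-1}\x$.

Consider $M\geq2$ filters of orders $L_1,\ldots,L_M$, with largest order $L_{\max}$ and smallest order $L_{\min}$.
As in~\cite{zhu}, the $m$th filter is given by a real polynomial $p^{(m)}$ of degree $L_m-1$.
We collect these polynomials in $\p(z):=[p^{(1)}(z),\ldots,p^{(M)}(z)]^\top$, and list their coefficients in a vector $\h$, filter by filter and by increasing power.
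A \emph{common root} is a point $z_0\in\mathbb{C}$ with $\p(z_0)=\zero$.
An input $\x$ produces the outputs $\y^{(m)}:=p^{(m)}(\bS)\x$, or equivalently
\begin{equation}\label{E:model}
\tilde{y}^{(m)}_i=p^{(m)}(\lambda_i)\,\tilde{x}_i,\qquad i=1,\ldots,N.
\end{equation}
The \emph{excited frequencies} $z_1,\ldots,z_K$ are the distinct elements of $\{\lambda_i:\tilde{x}_i\neq0\}$.
Their number $K$ is denoted by $|\Omega_1|$ in~\cite{zhu}.

\subsection{Problem Formulation}

A \emph{candidate} is a vector of polynomials $\q=[q^{(1)},\ldots,q^{(M)}]^\top$ with $\deg q^{(m)}<L_m$, zero entries being allowed.
Its coefficient vector is denoted by $\hat{\h}$.

\begin{problem}\label{P:main}
Given $\bS$ and the outputs, find the candidates $\q$ that satisfy the cross relations
\begin{equation}\label{E:cross}
\tilde{y}^{(m)}_i\,q^{(n)}(\lambda_i)=\tilde{y}^{(n)}_i\,q^{(m)}(\lambda_i)
\end{equation}
for all $1\leq i\leq N$ and $1\leq m<n\leq M$.
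\end{problem}

The equations in \eqref{E:cross} are the rows of the system $\tilde{\mathbf{Y}}\mathbf{\Psi}\hat{\h}=\zero$ in \cite[Eq.~(9)]{zhu}.
Their solutions form a vector space $\cC$, which contains $\p$ by \eqref{E:model}.
The filters are \emph{identifiable} if every solution is a scalar multiple of $\p$, i.e., if $\dim\cC=1$.

Candidates and null spaces in Problem~\ref{P:main} and Section~\ref{SS:known} are taken over $\mathbb{C}$.
Allowing only real candidates gives the same notion of identifiability.
Indeed, \eqref{E:cross} is equivalent to $q^{(n)}(\bS)\y^{(m)}=q^{(m)}(\bS)\y^{(n)}$, a real linear system in $\hat{\h}$, and such a system has the same nullity over $\mathbb{R}$ and over $\mathbb{C}$.

\section{Identification of Multiple Network Processes}\label{S:multi}

\subsection{Known Filter Orders}\label{SS:known}

We begin by restating the cross relations geometrically.

\begin{proposition}\label{Pr:dep}
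A candidate $\q$ belongs to $\cC$ if and only if $\p(z_k)$ and $\q(z_k)$ are linearly dependent for each $k=1,\ldots,K$.
\end{proposition}

\begin{IEEEproof}
By \eqref{E:model}, the relations \eqref{E:cross} say that all $2\times2$ minors of $[\p(\lambda_i),\q(\lambda_i)]$ vanish whenever $\tilde{x}_i\neq0$.
\end{IEEEproof}

The three theorems below follow from this observation, and none of their proofs uses the other two.

\begin{theorem}\label{T:suff}
The filters are identifiable if:\\
i) $K\geq L_{\max}+L_{\min}-1$, and\\
ii) They have no common root.
\end{theorem}

\begin{IEEEproof}
Let $\q\in\cC$ and pick $m$ with $L_m=L_{\min}$.
For every $n$, the polynomial $p^{(m)}q^{(n)}-p^{(n)}q^{(m)}$ vanishes at $z_1,\ldots,z_K$ and has degree less than $K$ by \emph{i)}, so it is zero.
Hence, the rational function $g:=q^{(n)}/p^{(n)}$ does not depend on $n$.
A pole of $g$ in $\mathbb{C}$ would be a root of every $p^{(n)}$, so $g$ is a polynomial by \emph{ii)}.
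It is constant because $\deg q^{(n)}\leq\deg p^{(n)}$.
\end{IEEEproof}

The degree count is the one used in~\cite{zhu}.
Passing to the common ratio is a standard device, familiar from rational function reconstruction~\cite{guerrini} and used for multichannel compartment models in~\cite{huang}.
Here it replaces both the matching of roots and the induction on derivatives for repeated roots in \cite[App.~A]{zhu}.

\begin{theorem}\label{T:nec}
The filters are not identifiable if:\\
i) $K<L_{\max}$, or\\
ii) They have a common root.
\end{theorem}

\begin{IEEEproof}
If $K<L_m$, the candidate $\q(z)=\mathbf{e}_m\prod_{k}(z-z_k)$ satisfies $\q(z_k)=\zero$ for all $k$.
If $\p(z_0)=\zero$, the candidate $\q(z)=\p(z)/(z-z_0)$ satisfies $\p(z_k)=(z_k-z_0)\q(z_k)$ for all $k$.
Both are non-zero and lie in $\cC$ by Proposition~\ref{Pr:dep}.
Neither is a scalar multiple of $\p$, since the first has a zero entry and the second has lower degrees.
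\end{IEEEproof}

We now come to the main result, which covers every value of $K$.
Let $\Z(z)$ be the block diagonal matrix whose $m$th block is the row $[1,z,\ldots,z^{L_m-1}]$, so that $\Z(z)\hat{\h}=\q(z)$.

\begin{theorem}\label{T:iff}
The filters are identifiable if and only if $\dim\ker\A=1$, where
\begin{equation}\label{E:A}
\A:=\begin{bmatrix}
\p(z_1)& &\zero&\Z(z_1)\\
 &\ddots& &\vdots\\
\zero& &\p(z_K)&\Z(z_K)
\end{bmatrix}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Reading \eqref{E:A} by block rows, $(\g;-\hat{\h})\in\ker\A$ means that
\begin{equation}\label{E:gain}
\q(z_k)=g_k\,\p(z_k),\qquad k=1,\ldots,K.
\end{equation}

Suppose that $\p(z_k)\neq\zero$ for all $k$.
By Proposition~\ref{Pr:dep}, a vector $\g$ satisfying \eqref{E:gain} exists exactly when $\q\in\cC$, and it is then unique.
Thus, $(\g;-\hat{\h})\mapsto\q$ is an isomorphism from $\ker\A$ onto $\cC$.

Suppose instead that $\p(z_j)=\zero$ for some $j$.
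Then neither space is one-dimensional: $\ker\A$ contains the independent vectors $(\mathbf{1};-\h)$ and $(\mathbf{e}_j;\zero)$, while $\cC$ contains the independent candidates $\p(z)$ and $\p(z)/(z-z_j)$ by Proposition~\ref{Pr:dep}.
\end{IEEEproof}

Relation \eqref{E:gain} and the zero column behind $(\mathbf{e}_j;\zero)$ already occur in \cite[App.~B]{zhu}, and linearizing a bilinear problem through auxiliary gains is common in self-calibration~\cite{ling}.
The saving comes from splitting on whether some $\p(z_k)$ vanishes, rather than on the direction of the implication.
An isomorphism preserves independence in both directions, Proposition~\ref{Pr:dep} makes annihilating matrices unnecessary, and common roots outside the excited frequencies never have to be examined.

Notice that the proof uses only $\p\neq\zero$, and not the exact degrees.
In the first case it also gives the stronger conclusion $\dim\cC=\dim\ker\A$.
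This equality can fail in the second case: for $\p(z)=[z,z]^\top$, $K=1$, and $z_1=0$, we have $\dim\cC=4$ and $\dim\ker\A=3$.

\subsection{Unknown Filter Orders}\label{SS:unknown}

Suppose that only bounds $Q_m\geq L_m$ are available.
Following~\cite{zhu}, impose \eqref{E:cross} on polynomials with $\deg q^{(m)}<Q_m$, and fix the scale by setting the first coefficient (assumed non-zero for the true filters) to one.
The remaining $D:=\sum_m Q_m-1$ coefficients form a vector $\bu$, and the cross relations become $\bPhi\bu+\bb=\zero$.
Let $\bu^\star$ be the true zero-padded value of $\bu$, with support $\cI$.
Given a diagonal matrix $\bDelta$ of positive weights, the estimator is
\begin{equation}\label{E:l1}
\hat{\bu}\in\operatorname*{argmin}_{\bu}\|\bDelta\bu\|_1\quad\text{s.t. }\|\bPhi\bu+\bb\|_2\leq\epsilon,
\end{equation}
where $\epsilon=0$ for noiseless outputs.
For $\delta>0$, define
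\begin{equation}\label{E:B}
\B:=\delta^{-2}\bDelta^{-1}\bPhi^\top\bPhi\bDelta^{-1}+\Id_{\cI^c}\Id_{\cI^c}^\top .
\end{equation}
If $\bPhi$ is complex, transposes in this subsection are to be conjugated.
Since
\[
\bv^\top\B\bv=\delta^{-2}\|\bPhi\bDelta^{-1}\bv\|_2^2+\|\bv_{\cI^c}\|_2^2,
\]
the matrix $\B$ is invertible when $\bPhi_\cI$ has full column rank.

\begin{theorem}\label{T:exact}
For noiseless outputs, $\bu^\star$ is the only minimizer of \eqref{E:l1} if:\\
i) $\mathrm{rank}(\bPhi_\cI)=|\cI|$, and\\
ii) $\xi:=\|\Id_{\cI^c}^\top\B^{-1}\Id_\cI\|_\infty<1$ for some $\delta>0$.
\end{theorem}

\begin{IEEEproof}
Let $\bPhi\bu=\bPhi\bu^\star$ and set $\bv:=\bDelta(\bu-\bu^\star)$.
The first term in \eqref{E:B} annihilates $\bv$, so $\B\bv=\Id_{\cI^c}\bv_{\cI^c}$ and
\begin{equation}\label{E:identity}
\bv_\cI=(\Id_\cI^\top\B^{-1}\Id_{\cI^c})\,\bv_{\cI^c}.
\end{equation}
This matrix is the transpose of the one in \emph{ii)}, hence $\|\bv_\cI\|_1\leq\xi\|\bv_{\cI^c}\|_1$.
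As $\bDelta\bu^\star$ is supported on $\cI$, it follows that
\begin{align}
\|\bDelta\bu\|_1-\|\bDelta\bu^\star\|_1&\geq\|\bv_{\cI^c}\|_1-\|\bv_\cI\|_1\nonumber\\
&\geq(1-\xi)\|\bv_{\cI^c}\|_1\geq\frac{1-\xi}{1+\xi}\|\bv\|_1,\label{E:growth}
\end{align}
which is positive unless $\bu=\bu^\star$.
\end{IEEEproof}

Conditions of this form appear earlier in~\cite{segarra_topo}.
There and in~\cite{zhu}, the proof solves an auxiliary least-squares problem to construct a dual certificate, to which~\cite{zhu} applies the uniqueness theorem of~\cite{zhang}.
Identity \eqref{E:identity} replaces both steps.
What remains, namely \eqref{E:growth}, is the usual null space argument of compressed sensing \cite[Ch.~4]{foucart}.

The derivation of \eqref{E:growth} is valid for any matrix $\bPhi$ satisfying \emph{i)} and \emph{ii)}.
Noise can therefore be handled by the known device of absorbing it into the unknown vector (cf.~\cite[Ch.~11]{foucart}).

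\begin{theorem}\label{T:noise}
Let $\bPhi$ and $\bb$ be formed from noisy outputs, and let $\epsilon=\|\bPhi\bu^\star+\bb\|_2$.
Under conditions i) and ii) of Theorem~\ref{T:exact}, each minimizer of \eqref{E:l1} obeys
\begin{equation}\label{E:robust}
\|\bDelta(\hat{\bu}-\bu^\star)\|_1\leq\frac{4\sqrt{D}\,\|\bDelta\bPhi^\dag\|_2}{1-\xi}\,\epsilon .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Set $\br:=\bPhi^\dag\bPhi(\hat{\bu}-\bu^\star)$ and $\rho:=\|\bDelta\br\|_1$.
Both $\hat{\bu}$ and $\bu^\star$ are feasible, so $\|\bPhi(\hat{\bu}-\bu^\star)\|_2\leq2\epsilon$ and $\rho\leq2\sqrt{D}\|\bDelta\bPhi^\dag\|_2\,\epsilon$.
The vector $\bu:=\hat{\bu}-\br$ satisfies $\bPhi\bu=\bPhi\bu^\star$ and, by the optimality of $\hat{\bu}$, also $\|\bDelta\bu\|_1\leq\|\bDelta\bu^\star\|_1+\rho$.
Hence, \eqref{E:growth} yields
\[
\|\bDelta(\hat{\bu}-\bu^\star)\|_1\leq\frac{1+\xi}{1-\xi}\,\rho+\rho=\frac{2\rho}{1-\xi},
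\]
which proves \eqref{E:robust}.
\end{IEEEproof}

The Appendix checks that \eqref{E:robust} implies the bound in \cite[Thm.~5]{zhu}.

\section{Identification of a Single Network Process}\label{S:single}

When one process is observed at $M$ successive times, each filter extends the previous one.
Let $0=L_0<L_1<\cdots<L_M$ and $\bar{L}_m:=L_m-L_{m-1}$.
Then $p^{(m)}(z)=\sum_{n\leq m}z^{L_{n-1}}d^{(n)}(z)$, where the increment $d^{(n)}$ has degree $\bar{L}_n-1$.
In vector form, $\p(z)=\T(z)\bd(z)$, where $\T(z)$ is lower triangular with $[\T(z)]_{mn}=z^{L_{n-1}}$ for $n\leq m$.

\subsection{Known Filter Orders}

The candidates are now restricted to $\q(z)=\T(z)\bc(z)$ with $\deg c^{(m)}<\bar{L}_m$.

\begin{proposition}\label{Pr:single}
Such a candidate satisfies \eqref{E:cross} if and only if $\bd(z_k)$ and $\bc(z_k)$ are linearly dependent for each $z_k\neq0$.
\end{proposition}

\begin{IEEEproof}
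Apply Proposition~\ref{Pr:dep}.
For $z_k\neq0$, the matrix $\T(z_k)$ is invertible and does not affect linear dependence.
The matrix $\T(0)$ has rank one, so $z_k=0$ imposes no condition.
\end{IEEEproof}

The proofs in Section~\ref{SS:known} use the cross relations only through Proposition~\ref{Pr:dep}.
Hence, Theorems~\ref{T:suff}--\ref{T:iff} hold with $\bd$ in place of $\p$, with $\bar{L}_m$ in place of $L_m$, and with the $\bar{K}$ non-zero excited frequencies in place of all $K$.
This gives \cite[Thms.~6--8]{zhu}.
In particular, the first hypothesis of \cite[Thm.~7]{zhu},
\[
\min\{L_1,K\}+\sum_{m=2}^M\min\{\bar{L}_m,\bar{K}\}<L_M,
\]
forces $\bar{K}<\max_m\bar{L}_m$, so it is covered by Theorem~\ref{T:nec}.

\subsection{Unknown Filter Orders}

In this setting,~\cite{zhu} solves \eqref{E:l1} with a different matrix and with $\bu^\star$ built from the zero-padded increments.
The proof of Theorem~\ref{T:exact} uses no structure of $\bPhi$ or $\bu^\star$, so it establishes \cite[Thm.~9]{zhu} as well.

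\section{Conclusions}\label{S:concl}

We gave short, self-contained proofs of the recovery conditions for graph filters with a common unknown input.
The rank condition reduces to the fact that a vector collinear with a non-zero vector is a unique multiple of it, together with one explicit degenerate case.
The sparse recovery guarantees reduce to identity \eqref{E:identity}.
Natural next steps are: i) treating shift operators that are not diagonalizable; and ii) applying \eqref{E:identity} to sharpen robustness bounds in topology inference.

\appendix[Comparison of the Error Constants]

The bound in \cite[Thm.~5]{zhu} is $(2C_1+2C_2\sqrt{C_3})\epsilon$, where
\begin{gather*}
C_1=\frac{\sqrt{|\cI|}}{\sigma_{\min}(\bPhi_\cI)},\qquad
C_2=\frac{1+\kappa\,C_1\|\bPhi\|_2}{1-\xi},\\
C_3=(D+1)\|\bDelta\bPhi^\dag\|_2^2 .
\end{gather*}
Here $\sigma_{\min}$ is the smallest singular value, and $\kappa\geq1$ is the ratio of the largest weight to the smallest.
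The arXiv text prints an undefined $\psi$ in place of $\xi$, and writes the two factors of $\bDelta\bPhi^\dag$ in the opposite order, in which their sizes do not match in general.
The reading above is the one that results from \cite[App.~D]{zhu} and \cite[Thm.~2]{zhang}.

The set $\cI$ is non-empty because $p^{(2)}\neq0$.
Since $\sigma_{\min}(\bPhi_\cI)\leq\|\bPhi\|_2$, we get $C_1\|\bPhi\|_2\geq1$ and thus $C_2\geq2/(1-\xi)$.
Consequently, the term $2C_2\sqrt{C_3}$ alone is at least the constant in \eqref{E:robust}.

\end{document}
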